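# A Generic Half-Space Law for Bilevel Problems with Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the leader of a bilevel problem changes the left-hand side coefficients of the follower's constraints, the optimal value may be unattained, and small perturbations need not repair this defect. We determine how often this can happen. Consider an optimistic bilevel problem with compact definable (e.g., semi-algebraic) data and a convex lower level, without any constraint qualification. Tilt it by adding a linear function to the leader's objective and a common affine function to the follower's parametric inequalities. We prove that, for almost every tilt, the linear follower objectives for which the problem is feasible but has no solution lie in a half-space. A uniformly random objective therefore causes non-attainment with probability at most 1/2. For linear bilevel problems with rotations and at least two follower variables, we compute the worst-case generic probability for every affine way in which the leader can enter the constraints. It is 0 if the leader acts through one parameter or one generalized column, and exactly 1/2 otherwise. Finally, the bound 1/2 is attained by almost every least-squares counterfactual problem with one mutable constraint and a single target that is not a vertex of the fixed polytope.

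## 1. Introduction

In a bilevel problem, a leader decides in anticipation of the optimal reaction of a follower (Dempe 2002). The first question about such a model is whether it has a solution. Consider

$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\operatorname*{argmin}_{y'\in Y}\{e^\top y' : A(x)y'\le b(x)\},\tag{1}
$$

where $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are polytopes, $F$ is linear, and $A$ and $b$ are affine. If $A$ is constant, feasibility implies solvability. Non-constant matrices occur in counterfactual explanations (CEs) for linear optimization (Kurtz et al. 2026; Lefebvre and Schmidt 2026), and there the infimum may be unattained.

Daniilidis et al. (2026) call these models linear bilevel problems with rotations (LBPR). They show that a uniform relaxation restores existence if the follower is feasible for every $x$. They also construct *irreparable* examples, which have no solution under all small perturbations of the leader's objective and of a selected follower constraint. Two questions remain. What existence theorem holds if the follower may become infeasible? And which rotations admit irreparable problems?

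The usual route to existence is a lower-level constraint qualification at every $x$, but such conditions can fail robustly (Jiang et al. 2026). For generic smooth data, Jongen and Shikhman (2012) describe the feasible set when $p=1$, and Bouza Allende and Still (2013) analyze the Fritz John reformulation, which adds the points where the qualification fails. Gaumont et al. (2026) obtain Baire-generic existence for sup-inf problems by perturbing the objective within a function space. We use finite-dimensional perturbations, in the tradition of Spingarn and Rockafellar (1979), Bolte et al. (2011), and Drusvyatskiy et al. (2016). A *tilt* $w=(c,u,\beta)$ replaces the objective and the parametric constraints of (1) by

$$
F(x,y)+c^\top x\qquad\text{and}\qquad (A(x)+\mathbf 1u^\top)y\le b(x)+\beta\mathbf 1 .
$$

The sets $X$ and $Y$, and any coupling constraints, are left unchanged.

We prove the following results.

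- (i) Section 3 contains the half-space law. For compact definable data with a convex lower level and almost every tilt, there is a vector $z\neq0$ such that the problem, if feasible, has a solution whenever $e^\top z<0$. Nonlinear convex follower objectives with continuous gradients are covered as well. Moreover, no feasible problem (1) is irreparable for both $e$ and $-e$.
- (ii) Section 4 classifies the linear parts of $x\mapsto[A(x),-b(x)]$ for $q\ge2$. The worst-case generic probability of non-attainment is either $0$ or $1/2$, and a linear-algebraic condition decides which. In the second case our examples withstand small $\mathcal C^1$ perturbations of all data, which settles the extension proposed in Remark 4.7 of Daniilidis et al. (2026).
- (iii) Section 5 treats CEs. With one mutable constraint, Euclidean cost, and a single non-vertex target, exactly half of the follower objectives lead to non-attainment, for almost every nominal constraint.

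Section 2 introduces the setting, and Section 6 discusses the scope of the results.

## 2. Degenerate Pairs and a First Example

We work in a setting that is more general than (1).

**Assumption 2.1.** The data satisfy the following conditions:

- (i) $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are non-empty and compact, and $Y$ is convex;
- (ii) $g:X\times Y\to\mathbb R$ is continuous, and convex in $y$;
- (iii) $F:X\times Y\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous;
- (iv) $X,Y,g,F$ are definable in a common o-minimal structure over the real field.

The reader may replace "definable" by "semi-algebraic" throughout. Several follower constraints $g_i\le0$ are represented by $g=\max_i g_i$, and closed coupling constraints by infinite values of $F$. For $w=(c,u,\beta)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$, put

$$
F_w=F+c^\top x,\qquad g_w=g+u^\top y-\beta,\qquad K_w(x)=\{y\in Y: g_w(x,y)\le0\}.
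$$

A *cost field* is a continuous map $e:X\times Y\to\mathbb R^q$, not necessarily definable. It defines the response set

$$
S_{w,e}(x)=\{y\in K_w(x): e(x,y)^\top(y'-y)\ge0\ \text{ for all } y'\in K_w(x)\}.
$$

Constant fields, which we identify with vectors, give linear follower objectives. If $e=\nabla_yf$ and $f$ is convex in $y$, then $S_{w,e}(x)$ is the set of minimizers of $f(x,\cdot)$ on $K_w(x)$. We study

$$
\min_{x,y}\ F_w(x,y)\quad\text{s.t.}\quad x\in X,\ y\in S_{w,e}(x),\tag{2}
$$

and denote this problem by $P(w,e)$. A pair is *feasible* if it satisfies the constraints and has finite value. The problem is *non-attaining* if it is feasible but has no solution, and *attaining* otherwise. Our main object is the definable cone

$$
N(w)=\{e\in\mathbb R^q: P(w,e)\text{ is non-attaining}\}.
$$

We call $(x,y)$ *degenerate* if $y\in K_w(x)$ and Slater's condition fails at $x$. The set of degenerate pairs and its best value are

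$$
D(w)=\Big\{(x,y)\in X\times Y: g_w(x,y)=0=\min_{y'\in Y}g_w(x,y')\Big\},\qquad h(w)=\min_{D(w)}F_w,\tag{3}
$$

with $\min\emptyset=+\infty$. Neither depends on the follower's objective. The first lemma is the standard observation behind the Fritz John reformulation. Neither lemma of this section uses Assumption 2.1(iv).

**Lemma 2.2.** *The sets $D(w)$ and $\operatorname{gph}S_{w,e}\cup D(w)$ are compact. If $P(w,e)$ has a feasible pair of value at most $h(w)$, then it has a solution.*

*Proof.* The set $D(w)$ is closed because $x\mapsto\min_Yg_w(x,\cdot)$ is continuous. Let $(x_k,y_k)\in\operatorname{gph}S_{w,e}$ converge to $(x,y)\notin D(w)$. Then $y\in K_w(x)$ and $\min_Yg_w(x,\cdot)<0$. By convexity, the points $y'$ with $g_w(x,y')<0$ are dense in $K_w(x)$. Each of them lies in $K_w(x_k)$ for large $k$, so $e(x,y)^\top(y'-y)\ge0$. Hence $y\in S_{w,e}(x)$, and the union is compact.

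Now minimize $F_w$ over this union. If the minimum is less than $h(w)$, the minimizers lie in $\operatorname{gph}S_{w,e}$. Otherwise, the given feasible pair is a minimizer. ∎

The next lemma turns degenerate pairs for a nearby tilt into optimal responses for the given one. For a cost field $e$, define the tilt direction

$$
v(x,y)=\big(0,\ e(x,y),\ e(x,y)^\top y\big).
$$

Then

$$
g_{w+\tau v(x,y)}(x,y')=g_w(x,y')+\tau\, e(x,y)^\top(y'-y).\tag{4}
$$

**Lemma 2.3.** *If $\tau>0$ and $(x,y)\in D(w+\tau v(x,y))$, then $y\in S_{w,e}(x)$.*

*Proof.* The expression (4) vanishes at $y'=y$, so $y\in K_w(x)$. It is nonnegative on $Y$, so $\tau e(x,y)^\top(y'-y)\ge-g_w(x,y')\ge0$ for $y'\in K_w(x)$. ∎

**Example 2.4.** Let $X=[-1,1]\times[1/2,3/2]$, $Y=[0,1]^2$,

$$
g=1+x_1y_1-x_2y_2,\qquad F=x_1+x_2+4y_1 .
$$

By Daniilidis et al. (2026, Theorem 4.6), $P(w,(-1,0))$ has no solution for any small $w$ with $\beta\ge0$.

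For small $w$, degenerate pairs with $x_1+u_1<0$ have $y_1=1$ and $F\ge7/2$. All other degenerate pairs have $x_2=1-\beta+u_2$. The minimum in (3) is therefore attained at $x=(-u_1,1-\beta+u_2)$ and $y=(0,1)$, and

$$
h\big(w+\tau(0,e,e_2)\big)=h(w)-\tau(1+c_1)e_1
$$

for small $\tau>0$. By Lemmas 2.2 and 2.3, $P(w,e)$ has a solution for every $e$ with $e_1\ge0$. ⋄

## 3. The Half-Space Law

We now show that the half-plane in Example 2.4 reflects a general fact. Assumption 2.1 holds throughout this section.

### 3.1. The Best Degenerate Pair

We use two consequences of cell decomposition (Dries 1998; Dries and Miller 1996). The boundary of a definable subset of $\mathbb R^n$ is Lebesgue null. A definable map on an open subset of $\mathbb R^n$ is $\mathcal C^2$ outside a relatively closed definable null set.

If $h(w)<\infty$, let $(\bar x(w),\bar y(w))$ be the lexicographically smallest minimizer in (3). The maps $h,\bar x,\bar y$ are definable. We write $J$ for Jacobians and $J_c,J_u$ for partial Jacobians.

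**Lemma 3.1.** *There are disjoint open definable sets $U_0$ and $U_\infty$ of tilts, whose union has null complement, such that $h=+\infty$ on $U_\infty$ and the following hold on $U_0$:*

- *(i) $h,\bar x,\bar y$ are finite and $\mathcal C^2$, and $J\bar x$ and $J_c\bar x$ have locally constant rank;*
- *(ii) every minimizer $(x,y)$ in (3) satisfies $x=\bar x(w)=\nabla_ch(w)$;*
- *(iii) $\bar y(w)$ is determined by $(\bar x(w),u,\beta)$.*

*Proof.* For (i), successively remove the boundary of $\{h<\infty\}$, the non-smooth points, and the boundaries of the finitely many sets on which the two ranks take given values.

The set $D(w)$ does not depend on $c$. Hence every minimizer $(x,y)$ satisfies $h(c',u,\beta)\le h(w)+(c'-c)^\top x$ for all $c'$, which gives (ii). Consequently, $\bar y(w)$ is the lexicographically smallest minimizer of $F(\bar x(w),\cdot)$ on $K_w(\bar x(w))$. This gives (iii). ∎

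The normal vector of the half-space will be

$$
z(w)=\nabla_uh(w)+\partial_\beta h(w)\,\bar y(w),\qquad w\in U_0.\tag{5}
$$

When $w$ is fixed, we omit it from $\bar x,\bar y,z$ and write $\bar e=e(\bar x,\bar y)$.

**Proposition 3.2.** *Let $w\in U_0$ and let $e$ be a cost field. For all small $\tau>0$ there is a feasible pair $(x_\tau,y_\tau)$ of $P(w,e)$ such that, as $\tau\searrow0$,*

$$
(x_\tau,y_\tau)\to(\bar x,\bar y),\qquad F_w(x_\tau,y_\tau)=h(w)+\tau\,\bar e^\top z+o(\tau).
$$

*Proof.* Let $B$ be a closed ball in the subspace $\{c=0\}$ that contains $v(X\times Y)$. For small $\tau>0$ we have $w+\tau B\subset U_0$. Then

$$
\nu\mapsto v\big(\bar x(w+\tau\nu),\bar y(w+\tau\nu)\big)
$$

maps $B$ continuously into itself and has a fixed point $\nu_\tau$ by Brouwer's theorem. Put $x_\tau=\bar x(w+\tau\nu_\tau)$ and $y_\tau=\bar y(w+\tau\nu_\tau)$. This pair belongs to $D(w+\tau v(x_\tau,y_\tau))$, so $y_\tau\in S_{w,e}(x_\tau)$ by Lemma 2.3.

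Since $c$ is unchanged, $F_w(x_\tau,y_\tau)=h(w+\tau\nu_\tau)$. Finally, $(x_\tau,y_\tau)\to(\bar x,\bar y)$, so $\nu_\tau\to v(\bar x,\bar y)$, and $\nabla h(w)^\top v(\bar x,\bar y)=\bar e^\top z$. ∎

This expansion does not decide existence if $z$ vanishes on an open set of tilts. The next result shows that the degeneracy is then harmless. It is the reason for tilting the leader's objective.

**Proposition 3.3.** *Let $a\in\mathbb R^q$ and suppose that $a^\top z$ vanishes in a neighborhood of $w\in U_0$. Then $a^\top y=a^\top\bar y(w)$ for all $y\in K_w(\bar x(w))$.*

*Proof.* Put $s=a^\top\bar y$. Differentiate the identity $a^\top\nabla_uh+s\,\partial_\beta h=0$ with respect to $c$. Since $\nabla_ch=\bar x$ and $h$ is $\mathcal C^2$, we obtain

$$
(J_u\bar x)\,a+s\,\partial_\beta\bar x+(\partial_\beta h)\,\nabla_cs=0.\tag{6}
$$

By the constant rank theorem, each vector in $\ker J_c\bar x$ is tangent to a $\mathcal C^1$ curve along which $\bar x,u,\beta$ are constant. By Lemma 3.1(iii), $s$ is constant along this curve. Thus $\nabla_cs$ is orthogonal to $\ker J_c\bar x$.

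The matrix $J_c\bar x=\nabla^2_{cc}h$ is symmetric, so $(\partial_\beta h)\nabla_cs=(J_c\bar x)\dot c$ for some $\dot c\in\mathbb R^p$. Now (6) says that

$$
(\dot c,a,s(w))\in\ker J\bar x(w).
$$

Applying the constant rank theorem again, we find a $\mathcal C^1$ curve $w(t)$, defined for $t$ near $0$, with $w(0)=w$ and $w'(0)=(\dot c,a,s(w))$, along which $\bar x$ is constant.

Let $y\in K_w(\bar x)$. Slater's condition fails at $\bar x$ for every $w(t)$. Hence $t\mapsto g_{w(t)}(\bar x,y)$ is nonnegative and vanishes at $t=0$. Its derivative there, $a^\top y-s(w)$, must be zero. ∎

### 3.2. Existence of Solutions

We can now prove the main theorem. Its exceptional set of tilts does not depend on the follower's objective.

**Theorem 3.4.** *Under Assumption 2.1, there is an open definable set $U$ with null complement such that each $w\in U$ satisfies one of the following.*

*(A) The problem $P(w,e)$ is attaining for every cost field $e$.*

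*(B) We have $w\in U_0$ and $z\ne0$. For every cost field $e$, the problem $P(w,e)$ is feasible, and:*

- *(i) If $\bar e^\top z<0$, then $P(w,e)$ has a solution.*
- *(ii) If $P(w,e)$ has no solution, then its value is $h(w)$, and $x_k\to\bar x$ for every minimizing sequence $(x_k,y_k)$.*
- *(iii) If $\bar e^\top z>0$ and $\bar y\notin S_{w,e}(\bar x)$, then the infimum over the feasible pairs in any sufficiently small neighborhood of $(\bar x,\bar y)$ equals $h(w)$ and is not attained.*

*In particular, for every $w\in U$, the cone $N(w)$ lies in a closed half-space whose boundary contains the origin.*

*Proof.* Obtain $U$ from $U_0\cup U_\infty$ by removing the boundary of $\{w\in U_0:z(w)=0\}$, and let $w\in U$.

If $w\in U_\infty$, Lemma 2.2 gives (A). If $w\in U_0$ and $z(w)=0$, then $z$ vanishes near $w$. Proposition 3.3 yields $K_w(\bar x)=\{\bar y\}$. Thus $(\bar x,\bar y)$ is feasible for every cost field and has value $h(w)$, so Lemma 2.2 gives (A) again.

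Suppose now that $z(w)\neq0$. Proposition 3.2 shows that $P(w,e)$ is feasible with value at most $h(w)$. If $\bar e^\top z<0$, it provides a feasible pair of value less than $h(w)$, and (i) follows from Lemma 2.2.

If there is no solution, all feasible values exceed $h(w)$, so the infimum equals $h(w)$. A cluster point of a minimizing sequence has value at most $h(w)$ and is not feasible. By Lemma 2.2 it lies in $D(w)$, so it is a minimizer in (3). Lemma 3.1(ii) proves (ii).

For (iii), in view of Proposition 3.2, it suffices to exclude feasible pairs $(x_k,y_k)\to(\bar x,\bar y)$ with $F_w(x_k,y_k)\le h(w)$. If infinitely many of them were degenerate, these would have $x_k=\bar x$. Since $S_{w,e}(\bar x)$ is closed, this would give $\bar y\in S_{w,e}(\bar x)$. We may thus assume Slater's condition at every $x_k$. Convex duality then gives $\mu_k\ge0$ with

$$
e(x_k,y_k)^\top(y'-y_k)+\mu_kg_w(x_k,y')\ge0\qquad\text{for all }y'\in Y.\tag{7}
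$$

A bounded subsequence of $(\mu_k)$ would again give $\bar y\in S_{w,e}(\bar x)$ in the limit. Hence $\tau_k=1/\mu_k\to0$. Taking $y'=y_k$ in (7) shows that $g_w(x_k,y_k)=0$ for large $k$. By (4) and (7), the pair $(x_k,y_k)$ lies in $D(w+\tau_kv(x_k,y_k))$. Therefore,

$$
F_w(x_k,y_k)\ge h\big(w+\tau_kv(x_k,y_k)\big)=h(w)+\tau_k\bar e^\top z+o(\tau_k)>h(w)
$$

for large $k$, a contradiction. ∎

### 3.3. Opposite Objectives

For a fixed vector $e$, Proposition 3.3 also handles the borderline case $e^\top z=0$. We state the result for $\ell\ge1$ independent followers. Follower $j$ has data $Y_j,g^j$ as in Assumption 2.1 and a tilt $(u^j,\beta^j)$ involving only its own variables $y^j$. The leader minimizes $F(x,y^1,\dots,y^\ell)+c^\top x$, where $F$ is lower semicontinuous. All data are definable in the same structure.

**Corollary 3.5.** *Fix vectors $e^1,\dots,e^\ell$. For almost every $w=(c,u^1,\beta^1,\dots,u^\ell,\beta^\ell)$, if one of the $2^\ell$ problems with follower objectives $\pm e^1,\dots,\pm e^\ell$ is feasible, then one of them has a solution.*

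*Proof.* Let $Z_j$ be the union of the degenerate set of follower $j$ and the graphs of its response maps for $e^j$ and $-e^j$. It is compact by Lemma 2.2. Let $(x,y)$ be any minimizer of the leader's objective subject to $(x,y^j)\in Z_j$ for all $j$. Its value $\gamma_*$ is finite by hypothesis. It suffices to show that each $y^j$ is an optimal response for $e^j$ or $-e^j$.

Fix $j$ and the tilts of the other followers. The function

$$
F^j(x,y^j)=\min\{F(x,y^1,\dots,y^\ell):(x,y^i)\in Z_i\text{ for } i\ne j\}
$$

is lower semicontinuous and definable. Apply Section 3.1 to $F^j$ and $g^j$. Almost every $w^j=(c,u^j,\beta^j)$ lies in $U_0\cup U_\infty$ and outside the boundary of $\{(e^j)^\top z=0\}$. Take such a $w^j$.

If $(x,y^j)$ is not degenerate, there is nothing to prove. Otherwise, $h(w^j)=\gamma_*$, so $w^j\in U_0$ and $x=\bar x$. Proposition 3.2 gives points of $Z_j$ with values $\gamma_*\pm\tau(e^j)^\top z+o(\tau)$. Minimality of $\gamma_*$ forces $(e^j)^\top z=0$ at $w^j$, and hence near $w^j$. By Proposition 3.3, the objective of follower $j$ is constant on its feasible set at $x$. Thus $y^j$ is optimal.

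The tilts $w$ for which this conclusion fails form a definable set with null sections. Fubini's theorem completes the proof. ∎

Take $\ell=1$ and a feasible problem (1). Both $P(w,e)$ and $P(w,-e)$ are feasible on the open cone $\{w:\beta>0,\ \beta>\max_Yu^\top y\}$. Hence **(1) cannot be irreparable for both $e$ and $-e$**, relative to any perturbation space that contains the tilts with $\beta\geq0$. The simultaneous perturbations of Daniilidis et al. (2026) form such a space.

**Remark 3.6.** Corollary 3.5 is sharp. Take $\ell$ independent copies of Example 2.4, add their leader objectives, and let $e^j=(1,0)$. For all small tilts with $\beta^j\ge0$, exactly one sign pattern has a solution.

This construction also shows that $u$ is needed. Regard two copies as a single follower with $e=(1,0,-1,0)$. If $u=0$, then both $P(w,e)$ and $P(w,-e)$ are non-attaining for all small $c$ and $\beta\ge0$.

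## 4. Which Rotations Admit Irreparable Problems

We return to (1) with $m$ parametric constraints and write $\hat y=(y,1)$. The constraints read

$$
G(x)\hat y\le0,\qquad G(x)=[A(x),-b(x)]=G+\mathcal L(x),
$$

where $\mathcal L:\mathbb R^p\to\mathbb R^{m\times(q+1)}$ is linear with range $L$. We identify a row vector $n\in\mathbb R^{q+1}$ with the affine function $y\mapsto n\hat y$.

The map $\mathcal L$ specifies how the leader acts on the follower. An *instance of type $\mathcal L$* is a choice of non-empty polytopes $X$ and $Y$, a matrix $G$, and a linear $F$. With $e$ uniformly distributed on the unit sphere, define

$$
\pi(\mathcal L)=\sup_{\text{instances}}\ \operatorname*{ess\,sup}_w\ \mathbb P\big(e\in N(w)\big).
$$

**Definition 4.1.** *The map $\mathcal L$ is* thin *if $\dim L\le1$, or if there is $\omega\in\mathbb R^{q+1}$ such that $L\subset\{\xi\omega^\top:\xi\in\mathbb R^m\}$.*

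In the second case the leader acts through one *generalized column*. Classic linear bilevel problems correspond to $\omega=(0,\dots,0,1)$.

**Theorem 4.2.** *Let $q\ge2$. Then $\pi(\mathcal L)=0$ if $\mathcal L$ is thin, and $\pi(\mathcal L)=1/2$ otherwise.*

The proof occupies this section. We begin with a known type of statement on locally linearly dependent operators; cf. Brešar and Šemrl (1999). We include its short proof. Write $\lambda^\top L=\{\lambda^\top M:M\in L\}$.

**Lemma 4.3.** *If $\mathcal L$ is thin, then $\dim\lambda^\top L\le1$ for all $\lambda\in\mathbb R^m$. Otherwise, $\dim\lambda^\top L\ge2$ for some $\lambda\in\{0,1\}^m$ with one or two nonzero entries.*

*Proof.* The first assertion is immediate. For the second, suppose that no such $\lambda$ exists. For $M,M'\in L$, the $2\times2$ minors of the matrix with rows $\lambda^\top M$ and $\lambda^\top M'$ are quadratic forms in $\lambda$. They vanish at the unit vectors and their pairwise sums, and hence identically. Thus $\dim\lambda^\top L\le1$ for every $\lambda$.

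Assume that some $M\in L$ has rank at least two, and let $M'\in L$. Whenever $\lambda^\top M\ne0$, we can write $\lambda^\top M'=t(\lambda)\lambda^\top M$. If $\lambda^\top M$ and $\nu^\top M$ are independent, then $t(\lambda)=t(\lambda+\nu)=t(\nu)$. If they are proportional, compare both with a third vector whose image is independent of them. Hence $t$ is constant, $M'=tM$, and $\dim L=1$.

Otherwise, any two nonzero elements of $L$ have the form $\xi\omega^\top$ and $\xi'\omega'^\top$. A vector $\lambda$ orthogonal to neither $\xi$ nor $\xi'$ shows that $\omega$ and $\omega'$ are proportional. In both cases $\mathcal L$ is thin. ∎

### 4.1. Thin Rotations

**Proposition 4.4.** *Let $\mathcal L$ be thin, and fix $G$ and a polytope $Y$. For almost every $(u,\beta)$ and every $x\in\mathbb R^p$, the set $K_w(x)$ is empty, satisfies Slater's condition, or is a singleton. For these $(u,\beta)$, the problem $P(w,e)$ is attaining for every $c$, compact $X$, lower semicontinuous $F$, and cost field $e$.*

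*Proof.* Let $G_i(x)$ be the rows of $G(x)$. For a non-empty face $Y'$ of $Y$, let $V(Y')$ be the space of affine functions that vanish on $Y'$. For each non-empty $I\subset\{1,\dots,m\}$, consider the polynomial map

$$
\Psi(\lambda,x,n)=n-\sum_{i\in I}\lambda_iG_i(x)
$$

on $\{\lambda\in\mathbb R^I:\sum_i\lambda_i=1\}\times\mathbb R^p\times V(Y')$. By Sard's theorem, almost every $(u^\top,-\beta)$ is a regular value of all these finitely many maps. Fix such a value.

Suppose that $K_w(x)\ne\emptyset$ and that Slater's condition fails at $x$. By the minimax theorem, there is $\lambda\ge0$ with $\sum_i\lambda_i=1$ such that

$$
n=\lambda^\top G(x)+(u^\top,-\beta)
$$

is nonnegative on $Y$. Let $I$ be the support of $\lambda$. The function $n$ and the tilted constraints with index in $I$ all vanish on $K_w(x)$. In particular, $K_w(x)$ lies in the face $Y'=\{y\in Y:n\hat y=0\}$.

We have $\Psi(\lambda,x,n)=(u^\top,-\beta)$, so the derivative of $\Psi$ at this point is onto:

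$$
\mathbb R^{q+1}=V(Y')+\operatorname{span}\{G_i(x)-G_j(x):i,j\in I\}+\lambda^\top L .
$$

The first two summands vanish on $K_w(x)$, and the third has dimension at most one. Thus $q$ independent affine functions vanish on $K_w(x)$, which is therefore a singleton.

It follows that $D(w)\subset\operatorname{gph}S_{w,e}$. This graph is then compact by Lemma 2.2, which proves the last assertion. ∎

### 4.2. An Irreparable Problem for Every Other Rotation

Fix compact neighborhoods $Q$ of $X$ and $Q'$ of $Y$. An *$\varepsilon$-perturbation* of (1) adds

- a function of $x$ to every coefficient of $e$, $A(x)$, $b(x)$, and of the inequalities describing $Y$;
- a function of $x$ to every inequality describing $X$;
- a function of $(x,y)$ to $F$.

All these functions have $\mathcal C^1$-norm at most $\varepsilon$ on $Q$ or $Q\times Q'$, respectively, and $x$ remains restricted to $Q$. The next proof reproduces the two-parameter mechanism of Daniilidis et al. (2026, Theorem 4.6) inside an arbitrary non-thin model.

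**Proposition 4.5.** *Let $q\ge2$ and suppose that $\mathcal L$ is not thin. There is an open half-space $H\subset\mathbb R^q$, with the origin on its boundary, that has the following property. For every compact $E\subset H$, there are an instance of type $\mathcal L$, neighborhoods $Q,Q'$, and $\varepsilon>0$ such that every $\varepsilon$-perturbation is non-attaining for every $e\in E$.*

*Proof.* By Lemma 4.3, after reordering rows, there is $k\in\{1,2\}$ such that the sums $n_x$ of the first $k$ rows of $\mathcal L(x)$ include two independent affine functions. Their values at two suitable points form an invertible matrix, so they remain independent on the line through these points.

Choose affine coordinates $y=(s,t)\in\mathbb R^{q-1}\times\mathbb R$ in which this line is $s=0$. Then choose linear coordinates for $x$ such that

$$
n_x(0,t)=x_1t-x_2.
$$

The assertion is invariant under these changes of coordinates. Set

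$$
Y=[1-k,1]\times[0,1]^{q-1},\qquad X=[-r,r]^p,\qquad F=x_1+t,\qquad H=\{e:e_q<0\},
$$

with $Q=2X$ and $Q'=[-2,2]^q$. Define $G$ by $G_1\hat y=\mathbf 1^\top s$, by $G_2\hat y=-s_1$ if $k=2$, and by $G_i\hat y=-1$ for $i>k$.

At $x=0$, the follower has $q$ *basic* constraints $s\ge0$, $t\ge0$, and the *cut* $\mathbf 1^\top s\le0$. All remaining constraints hold strictly on $\{0\}\times[0,1/2]$.

For small $r$ and $\varepsilon$, and $x\in Q$, the slacks $(\sigma,\theta)$ of the perturbed basic constraints are affine coordinates for $y$. In them, the cut and the follower's objective, up to a constant, become

$$
\mu(x)^\top\sigma+\phi_1(x)\theta-\phi_2(x)\le0\qquad\text{and}\qquad \eta(x)^\top\sigma-\zeta(x)\theta .
$$

Let $R(x)$ be the polyhedron defined by the cut and $\sigma\ge0$, $\theta\ge0$. Let $y(x,\theta)$ be the point with coordinates $(0,\theta)$. The functions $\mu,\phi,\eta,\zeta$ and $y(x,\theta)$ depend smoothly on the follower's coefficients.

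Without perturbation, we have $\mu(0)=\mathbf 1$, $\zeta(0)=-e_q$, and $\theta=t$. We also have $G_1(x)\hat y-\mathbf 1^\top\sigma=n_x(y)$. Evaluating this identity at $y(x,\theta)=(0,\theta)+O(\|x\|)$ gives

$$
\phi(x)=(x_1,x_2)+O(\|x\|^2).
$$

We can therefore choose first $r$ and then $\varepsilon$ so small that the following hold for all $e\in E$, all $\varepsilon$-perturbations, and all $x\in Q$. Here $\tilde F$ is the perturbed leader objective.

- (a) The functions $\phi_i-x_i$ for $i=1,2$, and the perturbations of the constraints $\pm x_j\le r$, are bounded by $r/100$. Their gradients have $1$-norm at most $1/100$.
- (b) We have $\zeta>0$, $\mu\ge\frac12\mathbf 1$, and $\zeta\mu+\phi_1\eta>0$ componentwise.
- (c) Every point of $R(x)$ with $\theta\le1/2$ satisfies the remaining constraints. Indeed, (a) and (b) give $\|\sigma\|=O(r)$ for such a point.
- (d) The follower's feasible set lies in $Q'$, and $|\tilde F-\theta|\le1/10$ on it.
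- (e) For $\theta\in[0,1/2]$, the gradient of $x\mapsto\tilde F(x,y(x,\theta))-x_1$ has $1$-norm at most $1/100$.

*Claim 1: The optimal responses with $\theta<1/2$ are exactly the points $y(x,\theta)$ with $\phi_1(x)>0$, $\phi_2(x)=\theta\phi_1(x)$, and $0\le\theta<1/2$.*

Local minimizers of a linear program are global. By (c), we may thus replace the follower's feasible set by $R(x)$. If $\phi_1\le0$, increasing $\theta$ preserves membership in $R(x)$ and improves the objective, so there is no minimizer. If $\phi_1>0$, then $R(x)$ is non-empty exactly when $\phi_2\ge0$, and on $R(x)$ we have

$$
\eta^\top\sigma-\zeta\theta\ \ge\ \frac{(\phi_1\eta+\zeta\mu)^\top\sigma-\zeta\phi_2}{\phi_1}.
$$

By (b), the unique minimizer is $\sigma=0$, $\theta=\phi_2/\phi_1$.

*Claim 2: The problem is feasible, and no pair with $\theta\ge1/2$ is a solution.*

The point $x=(r/2,r/20,0,\dots,0)$ satisfies the leader's constraints. By (a) and Claim 1, it has an optimal response with $\theta<1/8$. By (d), the resulting value is less than $1/4$, whereas pairs with $\theta\ge1/2$ have value at least $2/5$.

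*Claim 3: Every feasible pair with $\theta<1/2$ can be improved without changing $\theta$.*

By (a) and Claim 1, such a pair has $x_1>-r/2$ and $|x_2|<3r/4$. Thus the lower bound on $x_1$ and both bounds on $x_2$ are inactive.

Let $\dot x_1=-1$ and $\dot x_j=-\operatorname{sign}x_j$ for $j\ge3$. For $\dot x_2\in[-1,1]$, the number $(\nabla\phi_2-\theta\nabla\phi_1)^\top\dot x$ differs from $\dot x_2+\theta$ by at most $1/50$. We can therefore choose $\dot x_2\in[-1,1]$ so that it vanishes. Since $\partial_2(\phi_2-\theta\phi_1)\ne0$, the implicit function theorem gives a $\mathcal C^1$ curve through $x$, with velocity $\dot x$, inside $\{\phi_2=\theta\phi_1,\ \phi_1>0\}$.

By (a) and (e), every active leader constraint and the function $\tilde F(\cdot,y(\cdot,\theta))$ have derivative at most $-99/100$ in direction $\dot x$. By Claim 1, a short move along the curve gives a better feasible pair.

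Claims 2 and 3 prove the proposition. ∎

*Proof of Theorem 4.2.* If $\mathcal L$ is thin, Proposition 4.4 gives $\pi(\mathcal L)=0$. Every instance is semi-algebraic, so Theorem 3.4 gives $\pi(\mathcal L)\le1/2$ in all cases.

Suppose that $\mathcal L$ is not thin. Small tilts are $\varepsilon$-perturbations, so the instance in Proposition 4.5 satisfies $E\subset N(w)$ for all $w$ near $0$. Letting $E$ exhaust the open hemisphere in $H$ gives $\pi(\mathcal L)\ge1/2$. ∎

## 5. The Half-Space Law in Counterfactual Explanations

A weak CE problem asks for a cheapest change $x\in X$ of the follower's data after which some optimal response lies in a closed target set $\Theta$. It has the form (2), with $F$ equal to the cost of $x$ if $y\in\Theta$ and to $+\infty$ otherwise. Theorem 3.4 thus applies whenever Assumption 2.1 holds. The classification takes a simple form.

**Corollary 5.1.** *Let $q\ge2$, let $Y$ be a polytope, and suppose that a prescribed set of entries of $[A,b]$ is mutable.*

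- *(i) If these entries lie in one column, then for all nominal data and almost every $(u,\beta)$, every tilted CE problem with compact $X$, closed $\Theta$, and lower semicontinuous cost is attaining. The follower's objective may be mutable as well.*
- *(ii) Otherwise, for each $\delta>0$ there are $X$, $Y$, nominal data, a linear cost, and a half-space $\Theta$ such that $\mathbb P(e\in N(w))\ge1/2-\delta$ for all small $w$.*

*Proof.* The associated map $\mathcal L$ is thin exactly when the mutable entries lie in one column. Part (i) is then Proposition 4.4.

For (ii), take the instance of Proposition 4.5 with cost $x_1$ and $\Theta=\{t\le1/4\}$. Tilts do not change $Y$, so $\theta=t$. The pair constructed in Claim 2 is feasible. The improvement in Claim 3 keeps $t$ fixed, so it stays in $\Theta$ and lowers the tilted cost. ∎

For bounded follower variables, part (i) covers the single-stakeholder model of Kurtz et al. (2026), in which one column and its cost coefficient are mutable.

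We finally show that the value $1/2$ is the typical one in a basic model. Fix a polytope $Y$, a target $\bar y\in Y$ that is not a vertex, and a nominal constraint $x_0=(a_0,b_0)$. For example, $\bar y$ may be a fractional solution of a continuous knapsack problem. Consider

$$
\min_{x=(a,b)\in\mathbb R^{q+1}}\ \|x-x_0\|_2\quad\text{s.t.}\quad\bar y\in\operatorname*{argmin}_{y\in Y}\{e^\top y:a^\top y\le b\}.\tag{8}
$$

Chan and Kaw (2020) study related inverse problems in which $e$ is chosen as well. Here $e$ is given. Put

$$
C=\{a:a^\top(y-\bar y)\ge0\text{ for all }y\in Y\},\qquad Ta=(a,a^\top\bar y).
$$

Let $T\bar a$ be the projection of $x_0$ onto the polyhedral cone $TC$, and set $z=T^\top(x_0-T\bar a)$.

**Theorem 5.2.** *The cone $C$ is null, and $z\ne0$ for almost every $x_0$. For $e\notin C$, Problem (8) is feasible. It has a solution if $e^\top z<0$, and it is irreparable under perturbations of $(x_0,e)$ if $e^\top z>0$. Thus, for almost every $x_0$, a uniformly random $e$ causes non-attainment with probability exactly $1/2$.*

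*Proof.* The target is the midpoint of a nontrivial segment in $Y$, so $C$ lies in a hyperplane. If $z=0$, then $T^\top x_0\in T^\top TC$. Since $T^\top$ is onto, this confines $x_0$ to a proper subspace.

By linear programming duality, $(a,b)$ is feasible exactly when $a^\top\bar y\le b$ and there is $\mu\ge0$ with $e+\mu a\in C$ and $\mu(a^\top\bar y-b)=0$. For $e\notin C$ we must have $\mu>0$. The feasible set is therefore

$$
\{T(a'-\tau e):a'\in C,\ \tau>0\}.
$$

Its closure is the polyhedral cone obtained by allowing $\tau=0$. A solution exists exactly when the projection of $x_0$ onto this closure is feasible. By the definition of $\bar a$,

$$
z^\top\bar a=0\qquad\text{and}\qquad z^\top a'\le0\quad\text{for all }a'\in C.\tag{9}
$$

The derivative of $\frac12\|T(\bar a-\tau e)-x_0\|^2$ at $\tau=0$ is $e^\top z$. If it is negative, the projection is closer to $x_0$ than every point of $TC$. It then has $\tau>0$ and is feasible.

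If $e^\top z>0$, then (9) gives $z^\top(a'-\tau e)\le0$ for all $a'\in C$ and $\tau\ge0$, so the projection is $T\bar a$. The inequality is strict for $\tau>0$, while $z^\top\bar a=0$. Since $T$ is injective, $T\bar a$ is not feasible. Finally, the conditions $e\notin C$ and $e^\top z>0$ are open in $(x_0,e)$, because $z$ depends continuously on $x_0$. ∎

## 6. Conclusion

For optimistic bilevel problems with compact definable data and a convex lower level, generic non-attainment is governed by one degenerate leader decision and one vector $z$. Neither depends on the follower's objective. Solutions exist on the side $e^\top z<0$. On the other side, the infimum is locally unattained unless the degenerate pair is itself feasible, although a better solution may exist elsewhere. For LBPR with at least two follower variables, the worst-case generic probability of non-attainment is $0$ for thin rotations and $1/2$ for all others.

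The tilt may change zero entries of the parametric constraints, and Remark 3.6 shows that this matters. Corollary 3.5 gives the sharp alternative for tilts that respect a block structure. General sparsity patterns are not covered by our results.
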